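# On the limiting spectral distribution of projection–pursuit estimators under a common principal components model with tied eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection–pursuit estimators of common principal axes maximize an index over successive orthogonal complements. Their asymptotic theory requires distinct population maxima, so it does not cover the noise components, whose eigenvalues are tied. We study a trailing tied block of dimension $d$, for normal scale mixtures and smooth indices, letting first the sample size $N$ and then $d$ tend to infinity. We prove that the $d$ successive maxima, centered and multiplied by $\sqrt{N/d}$, have a non–random limiting distribution, which we identify through a deterministic recursion. For the variance at normal data, this is the semicircle law. For indices without a quadratic component, it has an explicit triangular density. For a smooth bounded M–scale at normal data, it lies strictly to the right of the semicircle, so the robust eigenvalues are inflated by an amount of the same order as their spread.

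*Some key words:* Common principal components; Log–concavity; Multiple eigenvalues; Projection–pursuit; Semicircle law; Spin glasses.

## 1 Introduction

In the common principal components model of Flury (1984), the scatter matrices of $k$ populations in $\mathbb R^p$ have the form
$$\Sigma_i=\beta\Lambda_i\beta^{\mathrm T},\qquad 1\le i\le k,\tag{1.1}$$
with $\beta$ orthogonal and $\Lambda_i$ diagonal. Following Li and Chen (1985), Boente, Pires and Rodrigues (2006) estimate the axes one at a time. Given a sample index $\rho_N$, typically an average of transformed robust scales of the projected samples, one sets
$$\widehat\beta_m\in\operatorname{argmax}\{\rho_N(a):|a|=1,\ a\perp\widehat\beta_1,\dots,\widehat\beta_{m-1}\},\qquad \widehat\nu_m=\rho_N(\widehat\beta_m).\tag{1.2}$$
For one population and a squared scale, the $\widehat\nu_m$ are the robust eigenvalues.

Cui, He and Ng (2003), for $k=1$, and Boente, Molina and Sued (2010), for general $k$ and general indices, proved asymptotic normality of the first $q$ components when the first $q$ population maxima are distinct and attained at unique axes. Croux and Ruiz–Gazen (2005) and Bali *et al.* (2011) use similar separation conditions. To judge where the signal ends, however, one must know what (1.2) produces afterwards, when only isotropic noise remains.

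For the sample variance the answer is classical. Anderson (1963) showed that, at normal data, a tied block of sample eigenvalues behaves like the spectrum of a Gaussian symmetric matrix. A large block therefore follows Wigner's semicircle law; see Bai and Yin (1988) for joint limits. With a robust scale there is no underlying matrix, and each maximization takes place in a subspace selected by the function being maximized. Work on high–dimensional projection pursuit, such as Bickel, Kur and Nadler (2018) and Montanari and Zhou (2024), treats a fixed number of directions. We know of no earlier limit law for the whole sequence (1.2) with a non–quadratic index.

This paper proves such a law. The limits are iterated: $N\to\infty$, and then the block dimension $d\to\infty$. Thus the law applies when $d$ grows slowly enough with $N$, and we do not quantify that speed. The smoothness assumption admits the bisquare M–scale but excludes the MAD.

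The proof has two parts. We first show that deflation has an asymptotic effect on the later maxima only through the dimension and the quadratic part of the limiting Gaussian field. We then show that the evolution of that quadratic part is unique, by combining log–concavity with a change of measure. We borrow from spin glass theory the comparison of Guerra and Toninelli (2002), the chaos argument of Chatterjee (2009), and the use of many nearly orthogonal maximizers to improve concentration (Subag, 2024; Huang and Sellke, 2023).

Section 2 gives the assumptions and the limiting objects. Section 3 states the results and applies them to M–scales. The Appendix contains the proofs.

## 2 Estimators in a tied block: Notation and Assumptions

Let $x_{ij}$, $1\le j\le n_i$, $1\le i\le k$, be independent centered observations. Put $N=\sum n_i$ and assume $\tau_{iN}=n_i/N\to\tau_i>0$. Given a functional $\varsigma$ on univariate laws, let $\varsigma_i(a)$ and $\varsigma_{i,n_i}(a)$ be its values at the law of $a\cdot x_{i1}$ and at the corresponding empirical law. We take $\rho_N=\sum_i\tau_{iN}\varsigma_{i,n_i}$ and assume that the maxima in (1.2) are attained. Let $\mathcal T$ be the span of the last $d=p-q$ columns of $\beta$, where $q\geq0$.

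**T1.** $x_{ij}=R_{ij}\Sigma_i^{1/2}z_{ij}$, where $z_{ij}$ is standard normal and $R_{ij}>0$ is independent of it, with a law depending only on $i$. The $\Sigma_i$ are positive definite, satisfy (1.1), and equal $\sigma_i^2I$ on $\mathcal T$.

**T2.** $\varsigma_i(a)$ is a locally Lipschitz function of $a^{\mathrm T}\Sigma_ia$. Uniformly on the unit sphere,
$$\varsigma_{i,n_i}(a)-\varsigma_i(a)=n_i^{-1}\sum_jh_i(x_{ij},a)+o_p(n_i^{-1/2}),$$
where the $h_i(\cdot,a)$ are centered, $L^2$–continuous in $a$, and form a Donsker class. For $a\in\mathcal T$, $h_i(x,a)=g_i(a\cdot x)$ with $g_i$ even.

**T3.** The projections of $\widehat\beta_1,\dots,\widehat\beta_q$ on $\mathcal T$ are $o_p(N^{-1/4})$.

For standard normal $Z,Z'$ with correlation $t$, independent of the $R_{i1}$, define
$$\xi(t)=\sum_i\tau_i\,\mathrm E\,g_i(\sigma_iR_{i1}Z)\,g_i(\sigma_iR_{i1}Z')=\xi_0+\xi_2t^2+\kappa(t),\qquad\kappa(t)=\sum_{l=4,6,\dots}\xi_lt^l .$$
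A Hermite expansion given $R_{i1}$ shows that all $\xi_l\ge0$.

**T4.** $\xi$ is not constant and $\sum_l l^3\xi_l<\infty$.

**Remark 2.1.** T2 corresponds to S1 and S5 in Boente, Molina and Sued (2010). T3 is void for $q=0$, and otherwise follows from the root–$N$ consistency that they establish under their assumptions. The function $\xi$ does not depend on $d$.

Let $G_d$ be the centered Gaussian field on the unit sphere of $\mathbb R^d$ with covariance $\xi(a\cdot b)$. Applying (1.2) to $G_d$ gives a *greedy basis* and values $\zeta_{1,d}\ge\dots\ge\zeta_{d,d}$. We write $E_\xi=\lim d^{-1/2}\mathrm E\max G_d$, and define $E_\kappa$ likewise. These limits exist by the argument of Lemma A.3.

For $r\le n$, let $X$ be the centered Gaussian field on the unit ball of $\mathbb R^r$ with covariance $\kappa(a\cdot b)/n$. Put
$$\Gamma_n(y)=\mathrm E\max_{|a|=1}\Big\{\sum_{i=1}^ry_ia_i^2+X(a)\Big\},\qquad y\in\mathbb R^r.\tag{2.1}$$
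This function is convex and increasing in each coordinate. It does not increase when a coordinate is deleted.

Eigenvalues are always listed in decreasing order. For $\lambda\in\mathbb R^r$ and a probability vector $\pi$, let $\lambda^+(\pi)$ be the $r-1$ zeros of $\sum_i\pi_i\prod_{j\ne i}(z-\lambda_j)$. These are the eigenvalues of $\operatorname{diag}(\lambda)$ compressed to $a^\perp$, when $a_i^2=\pi_i$. Finally, $\psi_0(t)$ is the upper $t$–quantile of the semicircle law on $[-\sqrt{2\xi_2},\sqrt{2\xi_2}]$.

## 3 Main results

### 3.1 Asymptotic distribution and limiting spectral law

Let $\nu_N$ be the constant value of $\sum_i\tau_{iN}\varsigma_i$ on the unit sphere of $\mathcal T$. The first result reduces the problem to $G_d$.

**Theorem 3.1.** *Under T1 to T4, with $p$ fixed, $\sqrt N(\widehat\nu_{q+m}-\nu_N)_{1\le m\le d}$ converges in distribution to $(\zeta_{m,d})_{1\le m\le d}$.*

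The next theorem is the main result.

**Theorem 3.2.** *Let $\xi$ satisfy T4. There is a non–random, bounded, nonincreasing function $\psi$ on $(0,1)$, depending only on $\xi$, such that*
$$\int_0^1\big|d^{-1/2}\zeta_{\lceil td\rceil,d}-\psi(t)\big|\,dt\xrightarrow{\ p\ }0\qquad(d\to\infty).$$
*It is the $L^1$ limit of $t\mapsto\Gamma_d(\lambda^{\lceil td\rceil})$ for the deterministic recursion*
$$\lambda^1_i=\psi_0\Big(\frac i{d+1}\Big),\qquad\lambda^{m+1}=(\lambda^m)^+(\pi^m),\qquad\pi_i^m=\mathrm E\,a_i^2,\tag{3.1}$$
*where $a$ is the maximizer in the definition of $\Gamma_d(\lambda^m)$.*

Let $\mathcal L_\xi$ be the law of $\psi$ at a uniform point of $(0,1)$. Let $F_{N,d}$ be the empirical distribution of the $d$ numbers $\sqrt{N/d}\,(\widehat\nu_{q+m}-\nu_N)$. For models satisfying T1 to T4 with a common $\xi$, the two theorems give, in the Wasserstein distance $W_1$,
$$\lim_{d\to\infty}\limsup_{N\to\infty}P\{W_1(F_{N,d},\mathcal L_\xi)>\epsilon\}=0\qquad\text{for every }\epsilon>0.\tag{3.2}$$

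We have a closed form for $\mathcal L_\xi$ in two cases, and bounds in general.

**Theorem 3.3.** *Assume T4.*

*a) If $\kappa=0$, then $\psi=\psi_0$.*

*b) If $\xi_2=0$, then $\psi(t)=E_\kappa\sqrt{1-t}$. Thus $\mathcal L_\xi$ has density $2x/E_\kappa^2$ on $[0,E_\kappa]$.*

*c) If $\kappa\ne0$, then $\psi(0+)=E_\xi$ and, for almost every $t$,*
$$\psi(t)\ge\psi_0(t)+\max_{0\le x\le1}\Big\{\sqrt{(1-t)\,x\,\kappa'(1-x)}-x\sqrt{8\xi_2}\Big\}>\psi_0(t).$$
*Moreover, the mean of $\mathcal L_\xi$ lies in $(0,\frac23E_\kappa]$.*

**Remark 3.1.** $E_\xi$ is the ground state energy of a spherical spin glass. Chen and Sen (2017) and Jagannath and Tobasco (2017) give variational formulas for such energies. We do not need them.

### 3.2 Estimators based on M–scales

Let the populations be normal and $\varsigma=f(s^2)$, where $f$ is continuously differentiable with $f'>0$. The M–scale $s$ of a variable $Y$ solves $\mathrm E\chi(Y/s)=\mathrm E\chi(Z)$. Take $\chi$ even, bounded, nonconstant, nondecreasing on $[0,\infty)$, and with a Lipschitz second derivative. Tukey's bisquare is an example. The usual linearization of the estimating equation gives T2 with
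$$g_i(\sigma_iz)=2\sigma_i^2f'(\sigma_i^2)\,\frac{\chi(z)-\mathrm E\chi(Z)}{\mathrm EZ\chi'(Z)}.$$
T4 holds because $\mathrm E\chi'''(Z)^2<\infty$. Since $\mathrm E(Z^2-1)\chi(Z)=\mathrm EZ\chi'(Z)$, we get $\xi_2=2\sum_i\tau_i\sigma_i^4f'(\sigma_i^2)^2$, which is also its value for the standard deviation. But $\kappa\ne0$, because $\chi$ is not a quadratic polynomial.

Hence the limit law lies strictly to the right of the classical semicircle. For one standard normal population and $f(t)=t$, the average robust eigenvalue is
$$1+\{\textstyle\int_0^1\psi+o_p(1)\}\sqrt{p/N},\qquad \int_0^1\psi>0,$$
in the iterated limit (3.2). The average classical eigenvalue is unbiased.

When $q=0$, one may also minimize successively in (1.2). Since $-G_d$ has the law of $G_d$, this reflects $\mathcal L_\xi$ about zero. The two versions coincide for the variance, but have different limit laws for all these M–scales.

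Part b) of Theorem 3.3 applies, for instance, to the logarithm of the ratio of such an M–scale to the standard deviation, in which the quadratic terms cancel.

## A Appendix

The letter $C$ denotes constants depending only on $\xi$, and $S(V)$ is the unit sphere of a subspace $V$. We use standard Gaussian comparison, concentration and isoperimetric inequalities; see Azaïs and Wschebor (2009) and Ledoux (2001).

We may write $G_d=\sqrt{\xi_0}Z+\sqrt d\,H$, where, with $n=d$,
$$H(a)=a^{\mathrm T}Wa+X(a),\qquad X=\sum_{l\ge4}X_l,\qquad X_l(a)=\sqrt{\xi_l/n}\,\langle T_l,a^{\otimes l}\rangle.$$
Here $W=\sqrt{\xi_2/n}\,T_2$, and the $T_l$ are independent standard Gaussian elements of the spaces of symmetric tensors. The spectral distribution and extreme eigenvalues of $W$ converge to the semicircle law of Section 2 and its endpoints. Put $L=\sqrt{2\xi_2}+1$. If $\kappa\ne0$, fix $\ell\ge4$ with $\xi_\ell>0$.

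### A.1 Proof of Theorem 3.1

Let $\|F\|_{C^2}$ be the supremum of $|F|$, $|F'|$ and $|F''|$ along unit–speed great circles.

**Lemma A.1.** *$X$ is almost surely $C^2$ on the sphere, and $\mathrm E\|X\|_{C^2}\le C$. For each $\epsilon>0$ there are $\rho,c>0$ such that, with probability at least $1-c^{-1}e^{-cn}$, we have $\|X\|_{C^2}+\|X_\ell\|_{C^2}\le C$ and $X''$ oscillates by at most $\epsilon$ on arcs of length $\rho$. We then call $X$ $\epsilon$–regular.*

**Proof.** We may take $r=n\ge3$. Suppose first that $\kappa$ is a polynomial. Let $u=\sum_{l\geq4}\sqrt{\xi_l}\,\mathrm{He}_l$, with orthonormal Hermite polynomials. On the sphere, $\sqrt nX(a)$ has the covariance of $u(a\cdot z)$, for $z$ standard normal. Its first two derivatives in a unit direction $v\perp a$ correspond to
$$u'(a\cdot z)\,v\cdot z\qquad\text{and}\qquad u''(a\cdot z)(v\cdot z)^2-u'(a\cdot z)\,a\cdot z.$$
As maps from orthonormal pairs $(a,v)$ into $L^2$, all three variables are bounded and Lipschitz, with constant a universal multiple of $(\sum l^3\xi_l)^{1/2}$. The Sudakov–Fernique inequality bounds $\mathrm E\|X\|_{C^2}$ by another such multiple.

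Applied to blocks of the series, this proves convergence in $C^2$ and makes a far tail small in that norm. Bernstein's inequality for trigonometric polynomials bounds the third derivative of the remaining finite sum. Gaussian concentration gives the probability bound. $\square$

**Lemma A.2.** *The greedy basis of $H$ is almost surely unique up to signs.*

**Proof.** Choose $l\ge2$ with $\xi_l>0$ and condition on the other tensors. A greedy basis $O=(o_1,\dots,o_d)$ satisfies $\nabla H(o_j)\cdot o_i=0$ for $i>j$. These affine conditions on $T_l$ are linearly independent, as the polynomials $(a\cdot o_j)^{l-1}(a\cdot o_i)$ show. The solutions $(O,T_l)$ therefore form a $C^1$ manifold with the dimension of the tensor space.

Call a solution bad if $O$ is greedy but some stage has two maximizing axes. Adding a positive multiple of $\sum_j(d+1-j)(a\cdot o_j)^l$ preserves the equations and makes each stage of a greedy $O$ strict. So, for fixed $O$, each line in this direction contains at most one bad solution. By Fubini's theorem, the bad solutions form a null set. Hence so does their projection on the tensor space. $\square$

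**Proof of Theorem 3.1.** By T3, there are rotations $O_N=I+o_p(N^{-1/4})$ taking $\mathcal T$ onto $\{\widehat\beta_1,\dots,\widehat\beta_q\}^\perp$. Since $\Sigma_i-\sigma_i^2I$ vanishes on $\mathcal T$, we have $(O_Na)^{\mathrm T}\Sigma_iO_Na=\sigma_i^2+o_p(N^{-1/2})$ uniformly on $S(\mathcal T)$. T2 now shows that $\sqrt N\{\rho_N(O_N\,\cdot)-\nu_N\}$ converges weakly to $G_d$ in the uniform norm.

If functions converge uniformly to a continuous function, every limit point of their greedy bases is greedy for the limit. Lemma A.2 and the continuous mapping theorem finish the proof. $\square$

### A.2 Proof of Theorem 3.2

If $\kappa=0$, this is Wigner's theorem, and (3.1) deletes the largest eigenvalue at each step. Assume from now on that $\kappa\neq0$.

#### Ground states on products of spheres

Take orthogonal subspaces of dimensions $r_1,\dots,r_K\ge1$, with $\sum r_i\le n$, and a probability vector $w$. Let $\Omega(r,w)$ be the product of their spheres of radii $\sqrt{w_i}$, and put $e_n(r,w)=\mathrm E\max_{\Omega(r,w)}X$.

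**Lemma A.3.** *For fixed $K$, there is a uniformly continuous function $\mathcal E(x,w)$, concave in $w$, such that $e_n(r,w)-\mathcal E(r/n,w)\to0$ uniformly.*

**Proof.** Lemma A.1 gives equicontinuity in $w$. Now reduce one $r_i$ by at most $\epsilon n$, keeping it positive.

- If $r_i\ge\sqrt\epsilon\, n$, choose the smaller subspace at random. The maximizer is at mean squared distance at most $2\sqrt\epsilon$ from the smaller product, so the loss is at most $C\epsilon^{1/4}$.
- Otherwise, take an $\epsilon^{1/4}$–net of the $i$th sphere. Each resulting slice is isometric to a subset of the smaller product. By concentration, the loss is at most $C\epsilon^{1/4}\sqrt{\log(3/\epsilon)}$.

This gives asymptotic equicontinuity in $r/n$.

The quantity $e=\sqrt n\,e_n$ does not depend on $n$. Restrict the field to vectors $(\sqrt\alpha\,a,\sqrt{1-\alpha}\,a')$. Since $\kappa$ is convex, Slepian's inequality gives
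$$e(r+r',\alpha w+(1-\alpha)w')\ge\sqrt\alpha\,e(r,w)+\sqrt{1-\alpha}\,e(r',w').$$
Taking $w=w'$ and optimizing $\alpha$ shows that $e^2$ is superadditive in $r$. Fekete's lemma gives convergence along rational rays, and equicontinuity makes it uniform. Taking $r\sim\alpha nx$ and $r'\sim(1-\alpha)nx$ gives concavity. $\square$

Suppose that $y$ is bounded and takes the values $y_1,\dots,y_K$ on blocks of sizes $r_1,\dots,r_K$. A finite net of weights and concentration give
$$\Gamma_n(y)=\max_w\Big\{\sum_iw_iy_i+\mathcal E(r/n,w)\Big\}+o(1).\tag{A.1}$$
Let $y^{[M]}$ repeat each entry of $y$ exactly $M$ times. Rounding the entries in (A.1) gives, uniformly in $M$ and in $y$ with bounded entries,
$$\Gamma_{Md}(y^{[M]})=\Gamma_d(y)+o(1)\qquad(d\to\infty).\tag{A.2}$$

#### The effect of deflation on $X$

Let $b_1,\dots,b_d$ be the greedy basis of $H$, and $V_m=\{b_1,\dots,b_{m-1}\}^\perp$. Let $\mathcal Y_R$ be the set of vectors $y$, of the appropriate length, with $\max|y_i|\le R$ and $\sum|y_{i+1}-y_i|\le R$.

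**Lemma A.4.** *Use coordinates in an eigenbasis of the compression of $W$ to $V_m$, chosen as a function of $(W,V_m)$. For each $R$, uniformly in $m$ and $y\in\mathcal Y_R$,*
$$\max_{S(V_m)}\Big\{\sum y_ia_i^2+X(a)\Big\}\le\Gamma_d(y)+o_p(1).$$

**Proof.** First replace each maximization by one over a finite net of axes, determined by the earlier choices. Fix a possible outcome $v_1,\dots,v_{m-1}$, with orthogonal complement $V$. The fields $X(P_Va)$ and $X(a)-X(P_Va)$ are independent, and the first vanishes at each $v_j$. Given $W$ and the second field, the event that this outcome occurs is therefore decreasing in the first field.

The first field has nonnegative covariances. Pitt (1982) proved that increasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. Hence, for any fixed symmetric matrix $B$, the variable
$$M_B(X)=\max_{S(V_m)}\{a^{\mathrm T}Ba+X(a)\}$$
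is stochastically smaller than $M_B(X')$, given $W$ and the outcome, where $X'$ is an independent copy.

Test this inequality against nonnegative bounded continuous functions of $(W,V_m)$ and increasing bounded continuous functions of $M_B$. By Lemma A.2, it passes to the limit as the meshes tend to zero. By separability it holds almost surely for all $B$ at once, so $B$ may depend on $(W,V_m)$.

For each $y$, an excess of $\delta$ thus has probability at most $e^{-d\delta^2/(2\kappa(1))}$. The set $\mathcal Y_R$ has a $\delta$–net in the maximum norm of size polynomial in $d$. A union bound concludes the proof. $\square$

The reverse inequality holds in all subspaces simultaneously. This is where we use that $\kappa$ starts at degree four.

**Lemma A.5.** *Fix $\epsilon,\delta>0$. With probability tending to one, the following holds for every subspace $V\subset\mathbb R^d$. If $A$ is symmetric on $V$, $\|A\|\le L$, and its largest eigenvalue has multiplicity at least $\epsilon d$, then*
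$$\max_{S(V)}\{a^{\mathrm T}Aa+X(a)\}\ge\Gamma_d(\lambda(A))-\delta.$$

**Proof.** Round the eigenvalues down to a fine fixed grid and apply (A.1). Transfer a small fixed fraction of the top eigenspace to each other block. This preserves the lower bounds on the quadratic form and changes $\mathcal E$ arbitrarily little.

After renaming constants, it suffices to show that $\max_\Omega X\ge e_\Omega-C\delta$ simultaneously for all products $\Omega$ of at most $K$ spheres in subspaces of dimension at least $\epsilon d$. Here $e_\Omega=\mathrm E\max_\Omega X$ and $\delta$ is small. Fix one such $\Omega$.

*Step 1: a diffuse law on near–maximizers.* We follow Chatterjee (2009). Put $X^i=\sqrt tX+\sqrt{1-t}X_i'$, $i=1,2$, with independent copies $X_i'$. Draw $a_i$ from the density on $\Omega$ proportional to $\exp(\gamma dX^i)$. A ball of radius $\eta<1$ in $\Omega$ has uniform measure at least $(\eta/3)^d$. By Lemma A.1, we can thus fix $\gamma$ large and $t_1<1$ close to one so that, at $t=t_1$, $X(a_1)\ge e_\Omega-\delta$ with probability tending to one.

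Let $Q=a_1\cdot a_2$ and $\phi(t,s)=\mathrm Ee^{sdQ^2}$. With further independent draws $a_1',a_2'$ from the same two densities, Gaussian integration by parts gives
$$\partial_t\phi=\gamma^2d\,\mathrm E\,e^{sdQ^2}\{\kappa(a_1\cdot a_2)-\kappa(a_1\cdot a_2')-\kappa(a_1'\cdot a_2)+\kappa(a_1'\cdot a_2')\}.$$
We have $0\le\kappa(x)\le\kappa(1)x^2$, and $a_1'\cdot a_2'$ has the law of $Q$. Hölder's inequality, applied termwise to the exponential series, yields $\partial_t\phi\le2\gamma^2\kappa(1)\partial_s\phi$ for $s\geq0$.

At $t=0$, the two points are independent and uniform on $\Omega$, so $\phi(0,\epsilon/4)\le2$. Hence $\phi(t_0,\epsilon/8)\le2$ for some fixed $t_0\in(0,t_1)$. It follows that $\mathrm E_{t_0}Q^{2j}\le\{16j/(\epsilon d)\}^j$.

By the Wiener chaos expansion, $\mathrm E_tQ^{2j}$ is a power series in $t$ with nonnegative coefficients of sum at most one. Writing $t_1=t_0^\vartheta$, Hölder's inequality gives $\mathrm E_{t_1}Q^{2j}\le\{16j/(\epsilon d)\}^{j\vartheta}$. Taking $j$ to be a small multiple of $d$ shows that $P_{t_1}(|Q|>\eta)$ is exponentially small in $d$, for each $\eta>0$.

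Let $\varrho$ be the law of $a_1$ given $X$, at $t=t_1$. For $|v|\le1$, computing the squared norm of $\int_{a\cdot v>\eta}a\,d\varrho$ gives
$$\tfrac12\eta^2\varrho(a\cdot v>\eta)^2\le\varrho^{\otimes2}(|Q|>\eta^2/2).$$
So, for each $\eta$ there is $c(\eta)>0$ such that, with probability tending to one,
$$\sup_{|v|\le1}\varrho(|a\cdot v|>\eta)\le e^{-c(\eta)d},\qquad\varrho(X\ge e_\Omega-\delta)\ge\tfrac12.\tag{A.3}$$

*Step 2: many orthonormal systems.* Fix $c_1\in(0,1)$ with $c_1\log5<c(\delta/3)$. Given an integer $J$ and $\eta>0$, we construct $J$ orthonormal systems of $\lfloor c_1d\rfloor$ vectors each, one vector at a time.

Let $U$ be the span of the current unfinished system. Apply (A.3), at levels $\delta/3$ and $\eta$, to a $1/2$–net of $S(U)$ and to the projections on $U^\perp$ of all earlier vectors. This gives $a\in\Omega$ with $X(a)\ge e_\Omega-\delta$, with $|P_Ua|\le2\delta/3$, and with $|P_{U^\perp}a\cdot v|\le\eta$ for each earlier vector $v$. Append the normalization of $P_{U^\perp}a$.

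All the vectors lie in the $\delta$–neighborhood $\Omega^\delta$ of $\Omega$ in the sphere and, by Lemma A.1, satisfy $X\ge e_\Omega-C\delta$. Inner products between different systems are at most $2\eta$ in absolute value. Since $\kappa(x)\le\kappa(1)x^4$, Bessel's inequality bounds the average of $\kappa(v\cdot v')$ over all pairs by
$$\kappa(1)(J^{-1}+4\eta^2)/\lfloor c_1d\rfloor.$$
For any fixed $R$, a choice of $J$ and $\eta$ makes this at most $\delta^2/(R^2d)$. For large $d$, uniformly in $\Omega$, the construction succeeds with probability at least $1/2$.

*Step 3: the union bound.* A Cameron–Martin shift of $X$ of norm at most $Rd$ changes its average over these vectors by at most $\delta$. Gaussian isoperimetry therefore gives
$$P\big(\max_{\Omega^\delta}X<e_\Omega-C\delta\big)\le e^{-R^2d^2/2}.$$
The products $\Omega$ have a $\delta$–net in Hausdorff distance of size $e^{O(d^2)}$, obtained from an operator–norm net of the orthogonal group. Take $R$ large, sum over this net, and use the Lipschitz bound in Lemma A.1. $\square$

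#### Reduction to a recursion for spectra

**Lemma A.6.** *Let $\lambda,\mu\in[-L,L]^r$ and $y\in\mathbb R^r$ be nonincreasing, and let $\pi,\pi'$ be probability vectors.*

*a) $\displaystyle\sum_{i<r}(\lambda_i^+(\pi)-y_i)_+\le\sum_{i\le r}(1-\pi_i)(\lambda_i-y_i)_+$.*

*b) $\displaystyle|\lambda^+(\pi)-\mu^+(\pi')|^2\le|\lambda-\mu|^2-\sum_i\pi_i'(\lambda_i-\mu_i)^2+\omega$.*

*Here $\omega\le C$, and $\omega\to0$ uniformly as the Lévy distance between $\sum\pi_i\delta_{\lambda_i}$ and $\sum\pi'_i\delta_{\lambda_i}$ tends to zero.*

**Proof.** a) By monotonicity and interlacing, $(\lambda\wedge y)_i^+(\pi)\le\lambda_i^+(\pi)\wedge y_i$. So the left side is at most the difference of the traces of the two compressions, which is the right side.

b) Write $x=\lambda^+(\pi)$, $x'=\lambda^+(\pi')$ and $z=\mu^+(\pi')$. Compressing a symmetric matrix $E$ to $a^\perp$ reduces its squared Frobenius norm by at least $|Ea|^2$. The Hoffman–Wielandt inequality therefore gives the bound for $|x'-z|^2$ with $\omega=0$.

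Put $h(u)=\sum_i(1_{u\le x_i}-1_{u\le x_i'})$. By interlacing, $|h|\le1$ and $\sum_{i\le j}(x_i-x_i')=\int_{\lambda_{j+1}}^Lh$. For $v>L$,
$$\int\frac{h(u)}{v-u}\,du=\log\frac{\sum\pi_i'/(v-\lambda_i)}{\sum\pi_i/(v-\lambda_i)}.$$
As the two measures merge, $h$ therefore tends weakly to zero, and its primitives tend to zero uniformly. Finally,
$$|x-z|^2-|x'-z|^2=\sum_i(x_i-x_i')(x_i+x_i'-2z_i).$$
The second factor is bounded and has bounded variation in $i$. Summation by parts finishes the proof. $\square$

Let $A$ be a symmetric $d\times d$ matrix with $\|A\|\le L$. Denote by $\lambda^m$ the spectrum of its submatrix with indices $m,\dots,d$. Let $\pi^m$ be the squared coordinates of the $m$th coordinate vector in an eigenbasis of that submatrix. Then $\lambda^{m+1}=(\lambda^m)^+(\pi^m)$.

Given an integer $s\ge1$, put $c_m=\lambda_s^m$, or $c_m=-L$ if fewer than $s$ eigenvalues remain. Define the trimmed spectrum $\bar\lambda^m=\lambda^m\wedge c_m$. The $c_m$ are nonincreasing. Apply Lemma A.6a) with $y\equiv c_m$, and note that lowering $c_m$ to $c_{m+1}$ adds at most $s(c_m-c_{m+1})$ to its left side. Summing gives the second of the bounds
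$$\max_m|\lambda^m-\bar\lambda^m|_1\le2Ls,\qquad\sum_m\pi^m\cdot(\lambda^m-\bar\lambda^m)\le4Ls.\tag{A.4}$$

Call a sequence of such matrices, with $d\to\infty$, *admissible* if its spectral distributions tend to the semicircle law of Section 2 and, for some $s=o(d)$ and every $R\ge2L$,
$$\frac1d\sum_m\ \sup_{y\in\mathcal Y_R}\big\{\Gamma_d(\bar\lambda^m)+\pi^m\cdot(y-\bar\lambda^m)-\Gamma_d(y)\big\}\to0.\tag{A.5}$$
Recursion (3.1) gives an admissible sequence with $s=1$, since its $\pi^m$ is a subgradient of $\Gamma_d$ at $\lambda^m$.

Now let $A$ be $W$ written in the greedy basis, and let $s/d\to0$ sufficiently slowly. Lemmas A.4 and A.5 give, uniformly in $m\le d-s+1$ and $y\in\mathcal Y_R$,
$$\pi^m\cdot y+X(b_m)\le\Gamma_d(y)+o_p(1),\qquad\pi^m\cdot\lambda^m+X(b_m)\ge\Gamma_d(\bar\lambda^m)-o_p(1).$$
With (A.4), these show that (A.5) holds in probability and that
$$\frac1d\sum_m|H(b_m)-\Gamma_d(\bar\lambda^m)|\xrightarrow{\ p\ }0.\tag{A.6}$$

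If $\xi_2=0$, then $W=0$, and (A.6) and Lemma A.3 prove the theorem with $\psi(t)=E_\kappa\sqrt{1-t}$. Assume henceforth that $\xi_2>0$. It remains to show that all admissible sequences have the same limit.

#### An auxiliary chain with a log–concave law

Let $F$ be an even $C^2$ function on $S(\mathbb R^r)$. Then $F+X$ has almost surely a single maximizing axis (Kim and Pollard, 1990, Lemma 2.6). Give the maximizer a random sign.

To compute its density at $a$, use spherical derivatives and write
$$X(b)=X^a(b)+(a\cdot b)^{\ell-1}\,\nabla X_\ell(a)\cdot b.$$
The field $X^a$ is independent of $\nabla X_\ell(a)$, which has the $N(0,\ell\xi_\ell I/n)$ density $\varphi$ on $a^\perp$. Put
$$g_F=-\nabla(F+X^a)(a),\qquad X^{a,F}(b)=X^a(b)+(a\cdot b)^{\ell-1}g_F\cdot b,$$
and let $J_a(Y)=\det(-\nabla^2Y(a))\,1\{a\text{ maximizes }Y\}$. Restricted to an event $\{X\in\mathcal G\}$, the maximizer has density
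$$\theta_F(a;\mathcal G)=\tfrac12\,\mathrm E\big[1_{\mathcal G}(X^{a,F})\,J_a(F+X^{a,F})\,\varphi(g_F)\big].\tag{A.7}$$
This is the Kac–Rice formula (Azaïs and Wschebor, 2009). Here it follows from the area formula in $T_\ell$, after conditioning on the other tensors. We write $\theta_F(a)$ for the unrestricted density.

The functions maximized at $a$ form a convex cone, on which $J_a$ is log–concave. Also, $g_F$ and $F+X^{a,F}$ are linear in $(F,X^a)$. Integration against a Gaussian measure preserves log–concavity (Prékopa, 1973; Borell, 1974). Hence **$F\mapsto\theta_F(a)$ is log–concave.**

In dimension $n$, define the *auxiliary chain* as follows. Draw $W$. Then choose $a_1,\dots,a_n$ by successive orthogonal maximization of $a^{\mathrm T}Wa+X(a)$, using a new independent copy of $X$ at each step. Let $\widetilde W=(a_i^{\mathrm T}Wa_j)$, and let $\mu^j$ be the spectrum of its submatrix with indices $j,\dots,n$.

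By orthogonal invariance, the density of $\widetilde W$ is proportional to
$$\exp\{-n\operatorname{tr}\widetilde W^2/(2\xi_2)\}\prod_j\theta_{F_j}(e_j),$$
where $F_j$ is the quadratic form of that submatrix and $e_j$ is the $j$th coordinate vector. The product is log–concave. The concentration inequality for such densities (Ledoux, 2001, Section 2.2) gives, for Borel sets and the Frobenius distance,
$$P(\widetilde W\in\mathcal A)\,P(\widetilde W\in\mathcal B)\le\exp\{-n\operatorname{dist}(\mathcal A,\mathcal B)^2/(4\xi_2)\}.\tag{A.8}$$

We shall show that the chain follows any admissible sequence with probability $e^{-o(n^2)}$. Then (A.8) forces any two such sequences to agree. The next lemma bounds the cost of altering one step.

**Lemma A.7.** *Let $\epsilon\in(0,1)$, and let $\delta>0$ be sufficiently small in terms of $\epsilon$. Let*
$$F(b)=b^{\mathrm T}Ab,\qquad U(b)=b^{\mathrm T}Eb+U_0(b),$$
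*with $\|A\|\le L$, $\|E\|\le2L$, $U_0$ even and $\|U_0\|_{C^2}\le\delta$. Let $\mathcal G$ be the event that $X$ is $\epsilon$–regular and that $\max(F+X)$ and $\max(F+U+X)$ are within $\delta$ of their means. Then*
$$\theta_{F+U}(a;\mathcal G)\le e^{Cn}\theta_F(a).$$
*The factor can be replaced by $e^{C\epsilon n}$ if*
$$\operatorname{tr}|E|\le\delta n,\qquad|a^{\mathrm T}Ea|\le\delta,\qquad\mathrm E\max(F+X)\le\mathrm E\max(F+U+X)+3\delta.\tag{A.9}$$

**Proof.** Take a realization contributing to (A.7) for $F+U$. Put
$$Y=F+U+X^{a,F+U},\qquad v=\nabla U(a),\qquad G=F+X^{a,F}.$$
Then $G(b)=Y(b)-U(b)+(a\cdot b)^{\ell-1}v\cdot b$ and $\nabla G(a)=0$. Let $t\in[0,\pi/2]$ be the angle between the axes of $a$ and $b$. We claim that
$$G(b)-G(a)\le\alpha t^2,$$
with $\alpha=C$ in general and $\alpha=2\epsilon$ under (A.9).

The general bound follows from $\|G\|_{C^2}\le C$. Under (A.9), $a$ maximizes $Y-U$ to within $7\delta$. The $C^2$ bound then gives $|v|\le C\sqrt\delta$, and so $G\le G(a)+C\sqrt\delta$. For small $\rho$ and $\delta$, regularity makes $G''$ oscillate by at most $2\epsilon$ on arcs of length $\rho$. Taylor's formula at distance $\rho$ shows that $G''\le2\epsilon+C\sqrt\delta/\rho^2$ on each such arc starting at $a$. Treating $t\le\rho$ and $t>\rho$ separately proves the claim.

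Now add $5\alpha(a\cdot b)^\ell$ to $G$. Since $1-\cos^\ell t\ge2t^2/5$, the new function is maximized at $a$, and its negative Hessian $D$ satisfies $D\succeq2\alpha I$. The term containing $v$ has zero Hessian at $a$. Hence
$$0\preceq-\nabla^2Y(a)\preceq D-\nabla^2U(a)\preceq D+B,$$
for a matrix $B\succeq0$ with $\operatorname{tr}B\le2\operatorname{tr}|E|+n(2|a^{\mathrm T}Ea|+\delta)$. Therefore
$$J_a(Y)\le\det D\,\exp\{\operatorname{tr}B/(2\alpha)\}.$$

The addition translates the independent $N(0,\xi_\ell/n)$ coordinate $X_\ell(a)$ of $X^a$ by $5\alpha$, without changing $g_F$. Also, $g_F=g_{F+U}+v$. On $\mathcal G$, both $X_\ell(a)$ and $g_{F+U}$ are bounded by $C$. So the two Gaussian densities change by a factor of at most $e^{Cn(\alpha+|v|)}$. Substituting in (A.7), with $\delta\le\epsilon^2$, proves both bounds. $\square$

**Lemma A.8.** *Let $A$ be admissible, and let $n=Md$ for any integers $M=M_d\ge1$. Let $\Lambda^j$ be the spectrum of the submatrix of $A\otimes I_M$ with indices $j,\dots,n$. For each $\epsilon\in(0,1)$ and all large $d$, the auxiliary chain satisfies*
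$$P\big(\max_j|\mu^j-\Lambda^j|^2\le\epsilon n\big)\ge e^{-C\epsilon n^2}.$$

**Proof.** Fix $\delta$ as in Lemma A.7. All $o(\cdot)$ terms refer to $d\to\infty$ and are uniform in $j$.

Put $m=\lceil j/M\rceil$. The vector $\Lambda^j$ consists of $M$ copies of $\lambda^m$ or $\lambda^{m+1}$, at least one being $\lambda^m$. The coordinate vector removed at step $j$ has spectral measure $\varpi_m=\sum_i\pi_i^m\delta_{\lambda_i^m}$. Set $\bar\Lambda^j=\Lambda^j\wedge c_m$ and $\gamma_j=\Gamma_n(\bar\Lambda^j)$. The $\gamma_j$ are bounded and nonincreasing. By interlacing and (A.2),
$$\gamma_j\le\Gamma_d(\bar\lambda^m)+o(1).\tag{A.10}$$

By (A.4) and (A.5), we may discard $o(d)$ values of $m$ so that, for the others, $\pi^m\cdot(\lambda^m-\bar\lambda^m)$ and each supremum in (A.5) tend uniformly to zero. Call $j$ *ordinary* if its $m$ was not discarded.

*Step 1: the weights $\pi^m$ are nearly optimal.* Define
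$$U_0(b)=-\sigma\sum_{l\ge1}(2L)^{-2l}\Big\{\sum_i(\Lambda_i^j)^lb_i^2-\int x^l\,d\varpi_m\Big\}^2,$$
with $\sigma>0$ fixed so that $\|U_0\|_{C^2}\le\delta$. We claim that, for ordinary $j$,
$$\mathrm E\max_b\Big\{\sum_i\bar\Lambda_i^jb_i^2+U_0(b)+X(b)\Big\}\ge\gamma_j-o(1).\tag{A.11}$$

Group the entries of $\lambda^m$ in intervals of length $\eta$. Let $r_i$ and $w_i$ be the sizes and $\pi^m$–masses of the nonempty groups. Test (A.5) on vectors that are constant on groups and bounded by a large $R$. By (A.1), concavity and the minimax theorem,
$$\Gamma_d(\bar\lambda^m)-\pi^m\cdot\bar\lambda^m\le\max_{w'}\{\mathcal E(r/d,w')-R|w'-w|_1\}+o(1)\le\mathcal E(r/d,w)+\eta+o(1).$$
The same intervals are nonempty for $\Lambda^j$ and contain $Mr_i+O(M)$ of its entries. Restrict the maximum in (A.11) to the corresponding product of spheres with weights $w$. There $U_0\ge-C\eta^2$, and the quadratic form is at least $\pi^m\cdot\bar\lambda^m-\eta$. Lemma A.3 and (A.10) give (A.11) on letting $\eta\to0$.

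*Step 2: a modified chain.* Split $\{1,\dots,n\}$ into at most $C/\delta$ intervals on which $\gamma_j$ varies by at most $\delta$. In an interval starting at $j_0$, take unmodified steps as long as $\Gamma_n(\mu^j)>\gamma_{j_0}+\delta$. Once this inequality fails, it fails for the rest of the interval.

From then on, modify each ordinary step and leave the others alone. In an eigenbasis of the current compression of $W$, a modified step maximizes the random function in (A.11). This is the situation of Lemma A.7, with $E=\operatorname{diag}(\bar\Lambda^j-\mu^j)$.

Put $D_j=|\mu^j-\Lambda^j|^2$. We work on the following event, whose probability tends to one:

- $\|W\|\le L$ and $D_1=o(n)$;
- every copy of $X$ is $\epsilon$–regular;
- at each step, the finitely many maxima used here are within $n^{-1/4}$ of their conditional means.

Let $\pi'$ denote the squared coordinates of the chosen vector. At a modified step, (A.11) forces $U_0(a_j)=o(1)$. Thus $\sum_i\pi_i'\delta_{\Lambda_i^j}$ is at Lévy distance $o(1)$ from $\varpi_m$. Lemma A.6b) gives
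$$D_{j+1}\le D_j-\sum_i\pi_i'(\Lambda_i^j-\mu_i^j)^2+o(1).\tag{A.12}$$
At any other step, $D_{j+1}\le D_j+C$.

Consider the initial unmodified steps of an interval. Put $y=\bar\Lambda^{j_0}$, shortened to the current dimension. Since $\Gamma_n(\mu^j\wedge y)\le\gamma_{j_0}$, comparing the maxima for $\mu^j$ and $\mu^j\wedge y$ gives $\pi'\cdot(\mu^j-y)_+\ge\delta/2$. By Lemma A.6a), the number of these steps is at most
$$\frac2\delta|\mu^{j_0}-\bar\Lambda^{j_0}|_1\le\frac2\delta\sqrt{nD_{j_0}}+o(n).$$

Induction over the boundedly many intervals now gives $\max_jD_j=o(n)$, and shows that only $o(n)$ steps are unmodified. Consequently, the subtracted terms in (A.12) sum to $o(n)$.

*Step 3: the cost.* We check (A.9) at the modified steps. First, $\operatorname{tr}|E|\le\sqrt{nD_j}+o(n)=o(n)$. Next, $\Gamma_n(\mu^j)\le\gamma_j+2\delta$ and $|U_0|\le\delta$ give the third condition. Finally,
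$$|a_j^{\mathrm T}Ea_j|\le\Big\{\sum_i\pi_i'(\Lambda_i^j-\mu_i^j)^2\Big\}^{1/2}+\int(x-c_m)_+\,d\varpi_m+o(1),$$
which is at most $\delta$ at all but $o(n)$ steps.

Multiply the bounds of Lemma A.7. Restricted to our event, the law of $(W,a_1,\dots,a_n)$ under the modified chain is at most $e^{C\epsilon n^2+o(n^2)}$ times its law under the auxiliary chain. This proves the lemma. $\square$

**Proof of Theorem 3.2.** Take two admissible sequences, of dimensions $d$ and $d'$, and mark the second by primes. Apply Lemma A.8 to both with $n=dd'$. By (A.8), the two resulting sets of matrices are at distance at most $C\sqrt{\epsilon n}$. Since $\epsilon$ is arbitrary, the Hoffman–Wielandt inequality gives
$$\max_j|\Lambda^j-\Lambda'^j|^2=o(n).\tag{A.13}$$

By Helly's theorem, pass to subsequences along which the monotone functions $\Gamma_d(\bar\lambda^{\lceil td\rceil})$ and $\Gamma_{d'}(\bar\lambda'^{\lceil td'\rceil})$ converge to $\psi$ and $\psi'$. Fix a continuity point $t$ of $\psi'$. Put $m_0=\lceil td\rceil$ and $j_0=(m_0-1)d'+1$. Let $y_i$ be entry number $id'$ of $\bar\Lambda'^{j_0}$.

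By (A.13) and (A.4), $|\lambda^{m_0}-y|_1=o(d)$. By (A.2) and (A.10), $\Gamma_d(y)\le\psi'(t)+o(1)$. Test (A.5) on $\bar\lambda^m\wedge y$, shortening $y$ as necessary, and use Lemma A.6a). This gives
$$\sum_{m\ge m_0}\{\Gamma_d(\bar\lambda^m)-\Gamma_d(y)\}_+\le\sum_{m\ge m_0}\pi^m\cdot(\lambda^m-y)_++o(d)=o(d).$$
Thus $\psi\le\psi'(t)$ almost everywhere on $(t,1)$. It follows that $\psi\le\psi'$ almost everywhere, and by symmetry they are equal.

All admissible sequences, including that of (3.1), therefore have the same $L^1$ limit $\psi$. For $W$ in the greedy basis, every subsequence has a further subsequence that is almost surely admissible. Together with (A.6), this proves the theorem, since $\sqrt{\xi_0/d}\,Z\to0$. $\square$

### A.3 Proof of Theorem 3.3

Parts a) and b) were obtained in Section A.2. For c), let $A$ be $W$ in the greedy basis and $m=\lceil td\rceil$. By interlacing, $c_m\ge\psi_0(t)-o_p(1)$.

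In the definition of $\Gamma_d(\bar\lambda^m)$, restrict to vectors $\sqrt{1-x}\,e_1+\sqrt x\,u$, with $u\perp e_1$ a unit vector. The quadratic form is then at least $c_m-x\sqrt{8\xi_2}-o_p(1)$. The part of $X$ that is linear in $u$ equals $\sqrt x\,g\cdot u$, where $g\sim N(0,\kappa'(1-x)I/d)$ is independent of the other parts. Taking $u=g/|g|$ and expectations proves the lower bound. It exceeds $\psi_0(t)$ for small $x>0$. Since $\int\psi_0=0$, the mean of $\mathcal L_\xi$ is positive.

Next, $\sum_mH(b_m)=\operatorname{tr}W+\sum_mX(b_m)$, and $\operatorname{tr}W=O_p(1)$. Lemma A.4 with $y=0$ gives
$$\int_0^1\psi\le E_\kappa\int_0^1\sqrt{1-t}\,dt=\tfrac23E_\kappa.$$

Finally, $\psi(0+)\le E_\xi$ by concentration. For the converse, split $\{1,\dots,d\}$ into $K$ nearly equal consecutive blocks and take $t<1/(2K)$. By interlacing and continuity of $\psi_0$, both $\lambda^1$ and $\bar\lambda^m$ are uniformly close to the same block values when $K$ is large. Only the size of the last block differs, by at most $td$. Since $\Gamma_d(\lambda^1)\to E_\xi$ in probability, (A.1) gives $\psi(0+)\ge E_\xi$ on letting $t\to0$ and then $K\to\infty$. $\square$

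## References

[1] Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *Annals of Mathematical Statistics*, **34**, 122–148.

[2] Azaïs, J.-M. & Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Hoboken: Wiley.

[3] Bai, Z. D. & Yin, Y. Q. (1988). Convergence to the semicircle law. *Annals of Probability*, **16**, 863–875.

[4] Bali, J. L., Boente, G., Tyler, D. E. & Wang, J.-L. (2011). Robust functional principal components: A projection-pursuit approach. *Annals of Statistics*, **39**, 2852–2882.

[5] Bickel, P. J., Kur, G. & Nadler, B. (2018). Projection pursuit in high dimensions. *Proceedings of the National Academy of Sciences*, **115**, 9151–9156.

[6] Boente, G., Molina, J. & Sued, M. (2010). On the asymptotic behavior of general projection-pursuit estimators under the common principal components model. *Statistics and Probability Letters*, **80**, 228–235.

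[7] Boente, G., Pires, A. M. & Rodrigues, I. M. (2006). General projection-pursuit estimators for the common principal components model: influence functions and Monte Carlo study. *Journal of Multivariate Analysis*, **97**, 124–147.

[8] Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik*, **12**, 239–252.

[9] Chatterjee, S. (2009). Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.

[10] Chen, W.-K. & Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Communications in Mathematical Physics*, **350**, 129–173.

[11] Croux, C. & Ruiz–Gazen, A. (2005). High breakdown estimators for principal components: the projection-pursuit approach revisited. *Journal of Multivariate Analysis*, **95**, 206–226.

[12] Cui, H., He, X. & Ng, K. W. (2003). Asymptotic distributions of principal components based on robust dispersions. *Biometrika*, **90**, 953–966.

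[13] Flury, B. (1984). Common principal components in $k$ groups. *Journal of the American Statistical Association*, **79**, 892–898.

[14] Guerra, F. & Toninelli, F. L. (2002). The thermodynamic limit in mean field spin glass models. *Communications in Mathematical Physics*, **230**, 71–79.

[15] Huang, B. & Sellke, M. (2023). A constructive proof of the spherical Parisi formula. arXiv:2311.15495.

[16] Jagannath, A. & Tobasco, I. (2017). Low temperature asymptotics of spherical mean field spin glasses. *Communications in Mathematical Physics*, **352**, 979–1017.

[17] Kim, J. & Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, **18**, 191–219.

[18] Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. Providence: American Mathematical Society.

[19] Li, G. & Chen, Z. (1985). Projection-pursuit approach to robust dispersion matrices and principal components: primary theory and Monte Carlo. *Journal of the American Statistical Association*, **80**, 759–766.

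[20] Montanari, A. & Zhou, K. (2024). Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.

[21] Pitt, L. D. (1982). Positively correlated normal variables are associated. *Annals of Probability*, **10**, 496–499.

[22] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, **34**, 335–343.

[23] Subag, E. (2024). Free energy landscapes in spherical spin glasses. *Duke Mathematical Journal*, **173**, 1291–1357.
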